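# Optimal Scaling Laws for Binary Objects with C² Edges in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Candès and Donoho showed that thresholding in a fixed tight frame of curvelets, whose elements obey width ≈ length², approximates objects with $C^2$ edges almost as well as adapted triangulations do. Their error is measured in $L_2$. This paper asks whether parabolic scaling, and its success, come from the edge or from the norm. We study two-valued, star-shaped objects with a $C^2$ boundary in $L_p$, where $n$ triangles give an error whose $p$th power is $O(n^{-2})$.

Call the *tail* of an expansion the largest $L_p$ norm of a subseries that avoids the best $n$ terms. For $1\le p\le 2$, we prove that the best decay exponent for the $p$th power of the tail, over all tight frames, is

$$\rho_p=\frac{3p+2+\sqrt{9p^2-4p+36}}{8}.$$

It is reached, up to a factor $n^\epsilon$, by thresholding in a frame with width ≈ length$^{\rho_p}$. In $L_1$ the exponent is $(5+\sqrt{41})/8\approx1.425$, whereas curvelets built from flat-topped windows give only $4/3$, even with freely chosen coefficients. We also bound the actual thresholding error: for $p<2$, no tight frame, with thresholds fixed in advance and used at all contrasts, has an exponent above $1+p/2<2$. For $2\le p<\infty$, curvelets do match triangles up to $n^\epsilon$.

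**Keywords.** Curvelets, edges, anisotropic scaling, nonlinear approximation, thresholding, uncertainty principle.

## 1 Introduction

### 1.1 The Problem of the Norm

Two conclusions stand out in the work of Candès and Donoho [2]. A $C^2$ edge calls for elements whose width is the square of their length. And a fixed frame of such elements competes with methods that track the edge.

Both conclusions are usually explained by geometry: an arc of length $\ell$ stays within $O(\ell^2)$ of its chord. This explanation does not mention the norm. Indeed, an inscribed polygon $P_n$ made of $n$ triangles approximates a set $B$ with $C^2$ boundary at the rate

$$\|1_B-1_{P_n}\|_p^p\le C\,n^{-2}\tag{1.1}$$

for every $p<\infty$. One might therefore expect curvelets to do as well in $L_1$, the norm that measures misplaced area and is customary for shock fronts.

We show that both conclusions fail as soon as $p<2$, and we find the scaling law that replaces the parabolic one.

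### 1.2 Binary Objects

Write $e_\phi=(\cos\phi,\sin\phi)$ and fix $A\ge1$. Let $\mathcal B(A)$ consist of the functions $f=h\,1_B$, where the *contrast* $h$ lies in $[0,1]$, and $B\subset[0,1]^2$ is a translate of $\{se_\phi:0\le s\le r(\phi)\}$ for a periodic $C^2$ function $r$ with

$$1/100\le r\le1/10,\qquad |r''|\le A.\tag{1.2}$$

This is the model of [2] with two changes. The radius is bounded below, which bounds the curvature. Also, $f$ is constant on each side of the edge. General $C^2$ pieces limit the error to about $1/n$ by themselves, and for $p<2$ this would hide the edge.

### 1.3 Quantifying Sparsity in $L_p$

A *tight frame* is a countable family $(\varphi_i)$ in $L_2(\mathbb R^2)$ whose coefficients $\theta_i=\langle f,\varphi_i\rangle$ obey $\sum|\theta_i|^2=\|f\|_2^2$ for all $f$. Orthonormal bases are included. We write $|\theta|_{(k)}$ for the $k$th largest modulus.

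The error estimate in [2] is a bound on $\sum_{k>n}|\theta|^2_{(k)}$. It says that once $n$ terms are kept, it does not matter which of the others are dropped. The corresponding quantity in $L_p$ is the *tail*

$$\tau_n(f)_p=\inf_{|S|\le n}\ \sup_{D\cap S=\emptyset}\Big\|\sum_{i\in D}\theta_i\varphi_i\Big\|_p .\tag{1.3}$$

It bounds the error of every partial reconstruction containing the $n$ chosen terms. This is the guarantee one needs when noise decides which small coefficients survive. For $p=2$, its square is at most $\sum_{k>n}|\theta|_{(k)}^2$, with equality for an orthonormal basis.

### 1.4 Optimality

Section 3 of [2] observes that the curvelet construction gives tight frames with any aspect ratio. For $1/2\le\alpha\le1$, let $(\gamma_\mu)$ be the frame of *$\alpha$-curvelets* defined in Section 2. Its elements at scale $j$ have width $2^{-j}$ and length $2^{-\alpha j}$, and curvelets are the case $\alpha=1/2$.

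For $1\le p\le2$, let $\rho_p$ be the positive root of

$$4\rho^2-(3p+2)\rho-(2-p)=0,\tag{1.4}$$

and put $\rho_p=2$ for $p>2$. Substitution in (1.4) shows that

$$p<\tfrac23(p+1)<\rho_p<1+\tfrac p2<2,\qquad 1\le p<2.\tag{1.5}$$

**Theorem 1.1** *Let $1\le p<\infty$ and $\alpha=1/\rho_p$. Expand $f\in\mathcal B(A)$ in $\alpha$-curvelets, and let $S_n$ be the set of indices with*

$$2^j\le n^{1/\alpha},\qquad|\theta_\mu|>t_j:=n^{-3/2}\,2^{j(1/2-\alpha)}.$$

*For each $\epsilon>0$ there is a constant $C$, independent of $f$ and $n$, such that $|S_n|\le Cn^{1+\epsilon}$ and*

$$\Big\|\sum_{\mu\in D}\theta_\mu\gamma_\mu\Big\|_p^p\le C\,n^{-\rho_p+\epsilon}\quad\text{whenever }D\cap S_n=\emptyset .$$

*In particular, $\sup_{f\in\mathcal B(A)}\tau_n(f)_p^p=O(n^{-\rho})$ for every $\rho<\rho_p$.*

Taking $D$ to be the complement of $S_n$ bounds the error of thresholding. Our main result is that no tight frame has a better tail exponent. Nothing is assumed about the localization, smoothness or norms of its elements.

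**Theorem 1.2** *Let $1\le p\le2$. If a tight frame obeys $\sup_{f\in\mathcal B(A)}\tau_n(f)_p^p=O(n^{-\rho})$, then $\rho\le\rho_p$.*

### 1.5 Two Other Measures of Performance

A particular reconstruction may do better than the tail, because the discarded terms may cancel. Such cancellation cannot restore the rate (1.1) for thresholding.

**Theorem 1.3** *Let $1\le p\le 2$ and fix a tight frame. Suppose that for each $n$ there are thresholds $t_i\in[0,\infty]$, independent of $f$, with the following property. For every $f\in\mathcal B(A)$, at most $n$ terms have $|\theta_i|>t_i$, and their sum $f_n$ obeys $\|f-f_n\|_p^p\le Cn^{-\rho}$. Then $\rho\le1+p/2$.*

For $\alpha$-curvelets we can also allow arbitrary coefficients. Let $\sigma_n(f)_p$ be the distance in $L_p(\mathbb R^2)$ from $f$ to the linear combinations of $n$ frame elements.

**Theorem 1.4** *Let $1\le p\le2$, $1/2\le\alpha\le1$, and $\rho=\min\{1/\alpha,\ (p+1)/(2-\alpha)\}$. For the frames of Section 2, whose windows have flat tops, and every $\epsilon>0$,*

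$$c\,n^{-\rho}\le\sup_{f\in\mathcal B(A)}\sigma_n(f)_p^p\le C_\epsilon\, n^{-\rho+\epsilon}.$$

### 1.6 Significance

The table collects the exponents for $1\le p\le 2$.

| System and criterion | Exponent | $p=1$ | $p=2$ |
|---|---|---|---|
| Isotropic elements ($\alpha=1$), free coefficients | $1$ | $1$ | $1$ |
| Curvelets, free coefficients | $2(p+1)/3$ | $4/3$ | $2$ |
| Best tight frame, tail | $\rho_p$ | $1.425\ldots$ | $2$ |
| Best $\alpha$, namely $2/(p+2)$, free coefficients | $1+p/2$ | $3/2$ | $2$ |
| Adapted triangles, (1.1) | $2$ | $2$ | $2$ |

By (1.5), for every $p<2$, thresholding in a frame with shorter elements has a better exponent than any $n$-term curvelet approximation. By Theorems 1.1 and 1.3, fixed thresholds in a fixed tight frame can match (1.1) up to $n^\epsilon$ if and only if $p\ge2$. The theorem of [2] sits at the endpoint of this range.

### 1.7 Inspiration and Relation to Other Work

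The $L_2$ rate of [2] was later obtained for shearlets [7, 9]. The $\alpha$-curvelets are not new. Grohs, Keiper, Kutyniok and Schäfer [6] showed that $\alpha=1/\beta$ is nearly optimal in $L_2$ for $C^\beta$ objects, $1<\beta\le2$. Schäfer [13] studied the limitations of each $\alpha$, again in $L_2$. In those works the scaling follows the regularity of the edge, while here the regularity is fixed. Adapted triangulations in $L_p$ are studied in [11]. We know of no earlier result showing that the best scaling depends on $p$.

The classical lower bounds [3, 8] embed hypercubes in the model and lead to the exponent 2. Theorems 1.2 and 1.3 use only disks and disks with a sinusoidal ripple. They rest on an uncertainty principle in the tradition of Donoho and Stark [5] and Donoho and Huo [4]. Proving such a principle by Riesz–Thorin interpolation is an idea found in Maassen and Uffink [10]. Section 7 uses the classical fact that an exponential sum generates a Toeplitz operator of finite rank; see [12] for these operators.

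## 2 Tight Frames of α-Curvelets

We follow the construction of [2], with one-sided wedges as in [1]. Put $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. Take nonnegative $C^\infty$ windows $w$ and $\nu$, supported in $[1/2,2]$ and $[-1,1]$, with

$$\sum_{j\in\mathbb Z}w(2^{-j}s)^2=1\quad(s>0),\qquad\sum_{\ell\in\mathbb Z}\nu(s-\ell)^2=1 .$$

We assume *flat tops*: $w=1$ near $1$ and $\nu=1$ near $0$. This is used only for the lower bound in Theorem 1.4.

Throughout, $\lambda=2^j$. For $j\ge1$, put $K_j=\lceil16\lambda^{1-\alpha}\rceil$. A *wedge* $J=(j,\ell)$, $0\le\ell<K_j$, has direction $e=e_{2\pi\ell/K_j}$ and window

$$\chi_J(\xi)=w(|\xi|/\lambda)\,\nu\big(K_j\angle(\xi,e)/2\pi\big),$$

where the angle is signed. For $\mu=(J,k)$, $k\in\mathbb Z^2$, define

$$\hat\gamma_\mu(\xi)=\lambda^{-(1+\alpha)/2}\chi_J(\xi)e^{-ix_\mu\cdot\xi},\qquad x_\mu=k_1\lambda^{-1}e+k_2\lambda^{-\alpha}e^\perp .$$

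At scale $j=0$ we take the functions with Fourier transforms $\chi_0(\xi)e^{-ik\cdot\xi}$, where $\chi_0=1$ on $|\xi|\le1$ and $\chi_0=w(|\xi|)$ elsewhere. The squares of all the windows sum to one.

In the coordinates $X_1=\lambda(x-x_\mu)\cdot e$ and $X_2=\lambda^\alpha(x-x_\mu)\cdot e^\perp$, we have

$$\gamma_\mu(x)=\lambda^{(1+\alpha)/2}g_j(X_1,X_2).\tag{2.1}$$

The functions $\hat g_j$ are supported in $[1/4,2]\times[-1,1]$, and their derivatives are bounded uniformly in $j$. So the $g_j$ form a bounded set of Schwartz functions.

Let $M_j$ be the set of indices at scale $j$, and let $\Delta_j$ be the Fourier multiplier $w(|\xi|/\lambda)$. Fourier series on a rectangle containing each wedge give, for $j\geq1$,

$$\sum_{\mu\in M_j}|\theta_\mu|^2=\|\Delta_jf\|_2^2,\qquad\sum_{\mu\in M_j}\theta_\mu\gamma_\mu=\Delta_j^2f .\tag{2.2}$$

The same holds at $j=0$ with the multiplier $\chi_0$. Hence $(\gamma_\mu)$ is a tight frame.

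## 3 Where Does the Exponent Come From?

This section is heuristic and is not used in the proofs.

*Smooth edges favor long elements.* An edge costs at least $\lambda^\alpha$ terms at frequency $\lambda$. With $n$ terms we resolve it to width $n^{-1/\alpha}$, so $\rho\le1/\alpha$.

*Ripples favor short elements.* A $C^2$ edge can carry a ripple of frequency $m$ and amplitude $m^{-2}$. At resolution $1/m$, the ripple looks like a string of $m$ round blobs of height $1/m$. Each blob needs all $m^{1-\alpha}$ orientations, so the ripple costs $n=m^{2-\alpha}$ terms. Dropping all of them gives an error with $p$th power $m^{-p-1}$. This explains Theorem 1.4.

*Partial sums spread.* If only some of these terms are dropped, they no longer cancel away from the edge. The energy $m^{-3}$ then spreads over a band of area $m^{-\alpha}$, and the $p$th power of the error becomes $m^{-3p/2-\alpha(1-p/2)}$.

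Balancing the first and third effects gives

$$\rho=\frac1\alpha=\frac{3p/2+\alpha(1-p/2)}{2-\alpha},\tag{3.1}$$

which is equation (1.4). An arbitrary tight frame has no scales, lengths or orientations, so the proof of Theorem 1.2 must recover these effects from the Parseval relation alone.

## 4 Architecture of the Proof

We state two key estimates and deduce Theorems 1.1–1.3 from them. The estimates are proved in Sections 5 and 6.

### 4.1 Localization of the Coefficients

Fix a small $\epsilon>0$, let $n$ be large, and put $L=(n\lambda)^\epsilon$. We write $X\lessapprox Y$ if $X\le C_\epsilon L^CY$ with $C$ independent of $\epsilon$. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$. Multiplying by powers of $n$ and $\lambda$ preserves this property.

**Theorem 4.1** *Let $1/2\le\alpha\le1$, $f\in\mathcal B(A)$ and $j\ge1$. There are sets $\Lambda_j(m)\subset M_j$, increasing with $m\in[\lambda^\alpha,\lambda]$, such that the following hold.*

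*(a) $|\Lambda_j(m)|\lessapprox m^2\lambda^{-\alpha}$.*

*(b) The sum $\sum_{M_j\setminus\Lambda_j(\lambda)}|\theta_\mu|$ is negligible, and*

$$\sum_{M_j}|\theta_\mu|^2\le C\lambda^{-1},\qquad\sum_{M_j\setminus\Lambda_j(m)}|\theta_\mu|^2\le C_\epsilon\lambda m^{-4}.$$

*(c) For $1\le p\le2$ and any numbers $c_\mu$,*

$$\Big\|\sum_{\Lambda_j(m)}c_\mu\gamma_\mu\Big\|_p^p\lessapprox(m\lambda^{-1-\alpha})^{1-p/2}\,\|c\|_{\ell_2}^p .$$

*(d) If $\alpha=1/2$, then $\sup_x\sum_{M_j}|\theta_\mu\gamma_\mu(x)|\lessapprox1$.*

### 4.2 Proof of Theorem 1.1

Assume first that $p\le2$, and write $\rho=\rho_p=1/\alpha$. Put

$$\lambda_0=n^{1/(2-\alpha)},\qquad\lambda_1=n^{1/\alpha},\qquad m_*=(n\lambda^\alpha)^{1/2}.\tag{4.1}$$

Then $\lambda^\alpha\le m_*\le\lambda$ for $\lambda_0\le\lambda\le\lambda_1$, and $nt_j^2=\lambda m_*^{-4}$.

*The coarse scale.* The coefficients at $j=0$ decay rapidly in $k$. At most $Cn^\epsilon$ of them exceed $t_0$, and the moduli of the others sum to at most $Cn^{-3/2+\epsilon}$. This is acceptable because $\rho\le3p/2$.

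*The number of terms.* If $\lambda\le\lambda_0$, the retained indices lie in $\Lambda_j(\lambda)$, which has $\lessapprox n$ elements. If $\lambda_0\le\lambda\le\lambda_1$, their number is at most

$$|\Lambda_j(m_*)|+C\lambda m_*^{-4}t_j^{-2}\lessapprox n.$$

There are $O(\log n)$ such scales.

*The error.* Let $f_j$ be the sum of the terms in $D\cap M_j$. Choose $\lambda^\alpha=m_0<\dots<m_K=\lambda$ with $m_k\le2m_{k-1}$ and $K\le j$. Split $\Lambda_j(\lambda)$ into the shells

$$\Sigma_0=\Lambda_j(m_0),\qquad\Sigma_k=\Lambda_j(m_k)\setminus\Lambda_j(m_{k-1}).\tag{4.2}$$

Terms outside the shells contribute negligibly. Define

$$E(m)=(\lambda m^{-4})^{p/2}(m\lambda^{-1-\alpha})^{1-p/2},\qquad \tilde E(m)=(t_j^2m^2\lambda^{-\alpha})^{p/2}(m\lambda^{-1-\alpha})^{1-p/2}.$$

The first function decreases, the second increases, and they agree at $m_*$.

By (b) and (c), the $p$th power of the norm of the sum over $D\cap\Sigma_k$ is $\lessapprox E(m_k)$ for $k\ge1$, and $\lessapprox\lambda^{-1}$ for $k=0$. If $\lambda\le\lambda_1$, the coefficients in $D\cap M_j$ are at most $t_j$, so (a) and (c) also give the bound $\tilde E(m_k)$ for all $k\geq0$. Since $E(m_0)=\lambda^{-1-(2\alpha-1)p}\le\lambda^{-1}$, we obtain

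$$\|f_j\|_p^p\lessapprox\begin{cases}\tilde E(\lambda),&\lambda\le\lambda_0,\\ E(m_*),&\lambda_0\le\lambda\le\lambda_1,\\ \lambda^{-1},&\lambda>\lambda_1.\end{cases}$$

For fixed $n$, each entry is a constant times a power of $\lambda$, so it suffices to examine the endpoints.

- At $\lambda=1$ the bound is $n^{-3p/2}\le n^{-\rho}$.
- At $\lambda_0$ it is $\lambda_0^{-3p/2-\alpha(1-p/2)}$, which equals $n^{-\rho}$ by (1.4).
- At $\lambda_1$ it is at most $\lambda_1^{-1}=n^{-\rho}$.

Therefore $\sum_j\|f_j\|_p\le C_\epsilon n^{-\rho/p+C\epsilon}$, and we rename $\epsilon$.

For $p>2$, the frame and thresholds are those of $p=2$. By (d), $\|f_j\|_p^p\lessapprox\|f_j\|_2^2$, and we sum in the same way. ∎

### 4.3 An Uncertainty Principle for Rings and Ripples

Let $(\varphi_i)$ be any tight frame, let $1\le p\le2$, and put $1/p+1/p'=1$. Move the center of the unit square to the origin and magnify by 40. After normalization we again have a tight frame, and our hypotheses change only by constants.

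Let $m$ be a large integer. The model now contains the disks $\mathbb D(y,r)$ with $|y|\le6$ and $1/2\le r\le2$. It also contains the rippled disks

$$R=\{x_0+se_\phi:\ 0\le s\le r(1+m^{-2}\cos m(\phi-\phi_0))\},\qquad|x_0|\le1,\quad1\le r\le2 .$$

We use two kinds of differences.

- A *ring* is a function $a=1_{\mathbb D(y,r+1/m)}-1_{\mathbb D(y,r)}$ with $|y|\le6$ and $1/2\le r\le1$.
- The *random ripple* is $v=m^2(1_R-1_{\mathbb D(x_0,r)})$, where $x_0$, $r$ and $\phi_0$ are independent and uniform in their ranges.

Next we measure how much of each frame element is visible at resolution $1/m$. Let $\Omega=\mathbb D(0,7)$. Take a smooth radial $\psi\ge0$ with integral one, supported in $|x|\le1/3$, and put

$$\psi_m=m^2\psi(m\,\cdot),\qquad F_i=1_\Omega\cdot(\psi_m*\varphi_i),\qquad\eta_i=\|F_i\|_2^2\le1 .$$

The Parseval relation, applied to translates of $\psi_m$, gives

$$\sum_i|F_i(x)|^2\le Cm^2,\qquad\sum_i\eta_i\le Cm^2.\tag{4.3}$$

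For $\eta=1,\frac12,\frac14,\dots$, let $I_\eta=\{i:\eta/2<\eta_i\le\eta\}$.

The next theorem says that if rings have few large coefficients, then the ripple correlates with a function whose coefficients are spread out.

**Theorem 4.2** *Let $\rho>p$. Suppose that, uniformly in $m$ and $n\ge1$, the coefficients of every ring $a$ obey*

$$\sum_{k>2n}|\theta|_{(k)}^2\le Cn^{-\rho/p}\|a\|_{p'}.\tag{4.4}$$

*Put $N=m^{2-1/\rho}$. For large $m$ there is a real random function $z$, supported in $\Omega$, with*

$$\mathbb E\langle v,z\rangle\ge c,\qquad\|z\|_{p'}\le Cm^{-1/p'}.\tag{4.5}$$

*The coefficients $V_i=\langle v,\varphi_i\rangle$ and $Z_i=\langle z,\varphi_i\rangle$ obey*

$$\Big(\mathbb E\sum_{I_\eta}|V_i|^2\Big)^{1/2}\le Cm^{1/2}\eta^{-1/4},\qquad\Big(\mathbb E\sum_{I_\eta}|Z_i|^3\Big)^{1/3}\le Cm^{-1/2}N^{-1/6}\eta^{1/3},\tag{4.6}$$

*and $Z_i=0$ when $\eta_i=0$.*

### 4.4 Proof of Theorem 1.2

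Since $\rho_p\ge p$, we may assume $\rho>p$. For each object and each $n$, choose a set $S$ with $|S|\le n$ such that all subseries avoiding $S$ have norm at most $Cn^{-\rho/p}$.

*Rings.* For a ring $a$, let $S$ be the union of the sets chosen for its two disks. Then

$$\sum_{i\notin S}|\langle a,\varphi_i\rangle|^2=\Big\langle\sum_{i\notin S}\langle a,\varphi_i\rangle\varphi_i,\,a\Big\rangle\le Cn^{-\rho/p}\|a\|_{p'} .$$

So Theorem 4.2 applies.

*Spreading.* Take any object, with its set $S$. A finite sum $\sum\pm\theta_i\varphi_i$ avoiding $S$ is a difference of two subseries. Convolve it with $\psi_m$ and average over the signs. Khintchine's inequality and monotone convergence give

$$\int\Big(\sum_{i\notin S}|\theta_iF_i|^2\Big)^{p/2}\le Cn^{-\rho}.$$

By Hölder's inequality,

$$\sum_{i\notin S}|\theta_i|^p|F_i|^2\le\Big(\sum_{i\notin S}|\theta_iF_i|^2\Big)^{p/2}\Big(\sum_i|F_i|^2\Big)^{1-p/2}.$$

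Integrating and using (4.3), we find

$$\sum_{i\notin S}\eta_i|\theta_i|^p\le Cm^{2-p}n^{-\rho}.\tag{4.7}$$

*Ripples.* Apply (4.7) to the two objects that define $v$. Outside a set of $2n$ indices, the sum of $|V_i|^p$ over $I_\eta$ is at most $C\eta^{-1}m^{2+p}n^{-\rho}$. Put $s=(1+\rho)/p>1$. For every $n$, the $3n$th largest $|V_i|$ in $I_\eta$ is then at most $C\eta^{-1/p}m^{1+2/p}n^{-s}$. Treating the $3n$ largest entries by Hölder's inequality, we get

$$\|V\|_{\ell_{3/2}(I_\eta)}\le Cn^{1/6}\|V\|_{\ell_2(I_\eta)}+C\eta^{-1/p}m^{1+2/p}n^{2/3-s}.$$

Together with (4.6), this gives, for every $n\ge1$,

$$\mathbb E\sum_{I_\eta}|V_iZ_i|\le C(n/N)^{1/6}\eta^{1/12}+C\eta^{1/3-1/p}m^{1/2+2/p}N^{-1/6}n^{2/3-s}.$$

Choose $n=\lceil\delta N\eta^{-\kappa}\rceil$, where $\delta>0$ is fixed and $m$ is so large that $\delta N\ge1$. The two powers of $\eta$ become

$$\tfrac1{12}-\tfrac\kappa6\qquad\text{and}\qquad\tfrac13-\tfrac1p+\kappa\big(s-\tfrac23\big).$$

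At $\kappa=1/2$ the second equals $(\rho-1)/(2p)>0$. Hence both are positive for $\kappa$ slightly below $1/2$, and we can sum over $\eta$. The Parseval relation and (4.5) yield

$$c\le\mathbb E\sum_i|V_iZ_i|\le C\delta^{1/6}+C_\delta\,m^{1/2+2/p}N^{1/2-s}.$$

Fix $\delta$ so that the first term is at most $c/2$, and let $m\to\infty$. The power of $m$ in the second term must be nonnegative, that is,

$$(2-1/\rho)(1+\rho-p/2)\le2+p/2 .$$

This rearranges to $4\rho^2-(3p+2)\rho-(2-p)\le0$, so $\rho\le\rho_p$. ∎

### 4.5 Proof of Theorem 1.3

Suppose that $\rho>1+p/2$, so that $\rho>p$. Let $H$ be the thresholding map for a given $n$. Let $\pi_i$ be the nearest-point projection of $\mathbb C$ onto the disk of radius $t_i$ about zero. For $f=1_B$, averaging over the contrast gives

$$\int_0^1\frac{hf-H(hf)}{h}\,dh=\sum_i\pi_i(\theta_i)\varphi_i .$$

The integrand is a subseries of the expansion of $f$, so it is bounded in $L_2$. Its norm in $L_p(\Omega)$ is therefore at most $C\min(1,n^{-\rho/p}/h)$, and the norm of the integral is at most $Cn^{-\rho/p}\log(2n)$. We absorb the logarithm by lowering $\rho$ slightly, keeping $\rho>1+p/2$.

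Take two sets of the model, with coefficients $\theta$ and $\theta'$. Let $S$ be the union of their retained indices, so $|S|\le2n$. Put $d_i=\theta_i-\theta_i'$ and $b_i=\pi_i(\theta_i)-\pi_i(\theta'_i)$. Then $b_i=d_i$ outside $S$, and

$$\operatorname{Re}b_i\bar d_i\ge0,\qquad|d_i-b_i|\le|d_i|,\qquad\Big\|\sum_i b_i\varphi_i\Big\|_{L_p(\Omega)}\le Cn^{-\rho/p}.$$

The first two inequalities hold for any projection onto a convex set.

If the difference of the two indicators is a ring $a$, pairing $\sum b_i\varphi_i$ with $a$ proves (4.4). If it is $m^{-2}v$, pairing with $z$ gives

$$\langle v,z\rangle\le\sum_{i\in S}|V_iZ_i|+Cm^2n^{-\rho/p}\|z\|_{p'} .$$

The sum over $S\cap I_\eta$ is at most $(2n)^{1/6}\|V\|_{\ell_2(I_\eta)}\|Z\|_{\ell_3(I_\eta)}$. Take expectations, use Theorem 4.2, and sum over $\eta$:

$$c\le C(n/N)^{1/6}+Cm^{1+1/p}n^{-\rho/p}.$$

With $n=\lceil\delta N\rceil$ and $\delta$ small, this forces $m^{2\rho-1}=N^\rho\le Cm^{p+1}$ for all large $m$. Hence $\rho\le1+p/2$, a contradiction. ∎

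## 5 Analysis of Smoothed Edges

### 5.1 Smoothing the Edge

It suffices to prove Theorem 4.1 for $f=1_B$. Let $\beta(\phi)$ be the polar parametrization of $\partial B$. By (1.2), $\beta$ is bi-Lipschitz on the circle and $|\beta''|\le C$.

Let $\lambda^\alpha\le m\le\lambda$, so that $m^2\ge m\lambda^\alpha\ge\lambda$. Convolve $r$ with an even, nonnegative, smooth mollifier of width $1/m$. This gives a set $B_m$ whose boundary $\beta_m$ obeys

$$|\beta-\beta_m|\le Cm^{-2},\qquad|\beta'-\beta_m'|\le Cm^{-1},\qquad|\beta_m^{(k)}|\le C_km^{k-2}\quad(k\ge2).\tag{5.1}$$

The integral of $|1_B-1_{B_m}|$ over any disk of radius $s$ is at most $Csm^{-2}$. Hence $\Delta_j(1_B-1_{B_m})$ is $O(\lambda m^{-2})$ in $L_\infty$ and $O(m^{-2})$ in $L_1$. Also, $\Delta_j1_B$ is $O(1)$ in $L_\infty$, and it is $O(1/\lambda)$ in $L_1$ because the perimeter is bounded. Therefore

$$\|\Delta_j(1_B-1_{B_m})\|_p^p\le C\lambda^{p-1}m^{-2p},\qquad\|\Delta_j1_B\|_p^p\le C\lambda^{-1}.\tag{5.2}$$

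The same bounds hold for $\Delta_j^2$.

In the coordinates of (2.1), let $T_\mu$ be the rectangle $|X_1|,|X_2|\le L$. Define $\Lambda_j(m)$ to be the set of $\mu\in M_j$ for which some $\phi$ obeys

$$\beta(\phi)\in T_\mu,\qquad|\beta'(\phi)\cdot e|\le Lm/\lambda .\tag{5.3}$$

These are the elements that meet the edge at a small angle.

**Lemma 5.1** *The sum of $|\langle1_{B_m},\gamma_\mu\rangle|$ over $M_j\setminus\Lambda_j(m)$ is negligible. For $m=\lambda$, the same holds with $1_B$ in place of $1_{B_m}$.*

*Proof.* Since $\hat g_j$ is supported in $\xi_1\ge1/4$, we have $g_j=\partial_1G_j$ with $G_j$ in a bounded set of Schwartz functions. Let $X(\phi)$ be the coordinates of $\beta_m(\phi)$. The divergence theorem gives

$$|\langle1_{B_m},\gamma_\mu\rangle|=\lambda^{(\alpha-1)/2}\Big|\int_0^{2\pi}G_j(X(\phi))\,\beta_m'(\phi)\cdot e^\perp\,d\phi\Big|.\tag{5.4}$$

Split the integral with the cutoff $\zeta\big(X_1'(\phi)/(Lm)\big)$, where $\zeta$ is smooth, equals one on $[-1/4,1/4]$, and vanishes outside $[-1/2,1/2]$.

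On the support of the cutoff, (5.1) gives $|\beta'\cdot e|\le Lm/(2\lambda)+C/m\le Lm/\lambda$. Since $\mu\notin\Lambda_j(m)$, the point $\beta(\phi)$ lies outside $T_\mu$. By (5.1) again, $|X(\phi)|\ge L/2$. So this part is negligible.

In the other part, $|X_1'|\ge Lm/4$. Write

$$G_j(X)=\int_{1/4}^2e^{i\omega X_1}\tilde G_j(\omega,X_2)\,d\omega.$$

For $k\ge2$ we have $|X_1^{(k)}|\le C_k\lambda m^{k-2}\le C_km^k$. The $k$th derivatives in $\phi$ of $\tilde G_j(\omega,X_2(\phi))$, of $\beta_m'$, and of the cutoff are all $O(m^k)$. Each integration by parts against the phase $\omega X_1(\phi)$ therefore gains a factor $L^{-1}$. So this part is negligible too.

There are $O(\lambda^2s^2)$ indices with $|x_\mu|\le s$, for $s\ge1$. We use the bound just proved when $|x_\mu|\le L$. For the other indices, (5.4) is $O(|x_\mu|^{-k})$ for every $k$. Summing proves the first claim.

For $m=\lambda$, the second condition in (5.3) always holds. Thus $T_\mu$ misses $\partial B$ when $\mu\notin\Lambda_j(\lambda)$, and the second claim follows from (5.4) for $B$ and the decay of $G_j$. ∎

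### 5.2 Proof of Theorem 4.1

Cut the parameter circle into $O(\lambda^\alpha)$ intervals of length at most $\lambda^{-\alpha}$. On each, $\beta'$ varies by $O(\lambda^{-\alpha})=O(m/\lambda)$.

Consider the indices satisfying (5.3) on one interval. Their directions lie within $O(Lm/\lambda)$ of a fixed normal line, so they belong to $O(Lm\lambda^{-\alpha})$ wedges. Their rectangles $T_\mu$ lie in a single rectangle with sides $CL\lambda^{-\alpha}$ and $CL^2m\lambda^{-1-\alpha}$. A lattice cell has area $\lambda^{-1-\alpha}$, so each wedge supplies $O(L^3m\lambda^{-\alpha})$ indices. Multiplying these counts proves (a).

The same covering shows that the union of the $T_\mu$, $\mu\in\Lambda_j(m)$, has area $\lessapprox m\lambda^{-1-\alpha}$. On this union, (c) follows from Hölder's inequality and $\|\sum c_\mu\gamma_\mu\|_2\le\|c\|_{\ell_2}$. Outside it, each $\gamma_\mu$ has negligible $L_p$ norm. This proves (c).

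Part (b) follows from (2.2), Lemma 5.1, and (5.2) with $p=2$.

For (d), fix $x$. Up to a negligible error, we need only the indices in the shells (4.2) with $x\in T_\mu$. For these, the parameters $\phi$ in (5.3) lie in an interval of length $O(L\lambda^{-1/2})$. Each wedge has $O(L^2)$ indices with $x\in T_\mu$, so $\Sigma_k$ contains $\lessapprox m_k\lambda^{-1/2}$ of them.

Each term is at most $\|\gamma_\mu\|_1\|\gamma_\mu\|_\infty\le C$, which settles $k=0$. For $k\ge1$, Lemma 5.1 lets us replace $1_B$ by the restriction of $1_B-1_{B_{m_{k-1}}}$ to the disk of radius $4L\lambda^{-1/2}$ about $x$. The argument for (5.2) shows that the squared coefficients of this restriction sum to $\lessapprox\lambda^{1/2}m_k^{-4}$. By Cauchy–Schwarz, the shell contributes

$$\lessapprox\lambda^{3/4}\,(m_k\lambda^{-1/2})^{1/2}\,(\lambda^{1/2}m_k^{-4})^{1/2}=\lambda^{3/4}m_k^{-3/2}\le1 .\qquad∎$$

## 6 Fourier Analysis of Ripples

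### 6.1 A Single Ripple

Let $v_0$ be the ripple of Section 4.3 with $x_0=0$, $r=1$ and $\phi_0=0$.

**Lemma 6.1** *The following hold for large $m$.*

*(a) Suppose that $|F|\le C$, $|\nabla F|\le Cm$, and $F$ has variation at most $C$ along the unit circle. Then $|\int v_0F|\le C'/m$.*

*(b) $|\hat v_0|\le C$, and $\int_{|\xi|\le s}|\hat v_0|^2\le Cs$ for $s\ge1$.*

*(c) There is a constant $C_0$ such that the mean of $|\hat v_0|^2$ is at least $c/m$ on every polar rectangle in $3m/2\le|\xi|\le6m$ with radial length at least $C_0$ and angle at least $C_0/m$.*

*Proof.* In polar coordinates,

$$\int v_0F=\int_0^{2\pi}F(e_\phi)\cos m\phi\,d\phi+O\big(m^{-2}(\|F\|_\infty+\|\nabla F\|_\infty)\big).\tag{6.1}$$

One integration by parts gives (a).

For (b), note that $\|v_0\|_1\le C$, and that the integral of $|v_0|$ over any disk is at most $C$ times its radius. Average $v_0$ over disks of radius $1/s$. The result is $O(s)$ in $L_\infty$ and $O(1)$ in $L_1$, so its squared $L_2$ norm is $O(s)$. The multiplier of this average exceeds $1/2$ on $|\xi|\le s$, which proves (b).

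For (c), let $\mathsf J_m$ be the Bessel function. For $|\xi|\le6m$, (6.1) gives

$$\hat v_0(\xi)=2\pi(-i)^m\,\mathsf J_m(|\xi|)\cos(m\arg\xi)+O(1/m).$$

Debye's formula [15, §8.4] states that, uniformly for $3m/2\le s\le6m$,

$$\mathsf J_m(s)=\sqrt{2/\pi}\,(s^2-m^2)^{-1/4}\cos\Big(\sqrt{s^2-m^2}-m\arccos\frac ms-\frac\pi4\Big)+O(m^{-3/2}).$$

The derivative of the phase is $\sqrt{1-m^2/s^2}$, which lies in $[1/2,1]$. Both cosines therefore have mean square bounded below on the rectangle, and the error terms are of lower order. ∎

### 6.2 Proof of Theorem 4.2

*Step 1: the spectrum of the ripple.* Since $r$ and $\phi_0$ are uniform, $\mathbb E|\hat v(\xi)|^2$ is comparable to the mean of $|\hat v_0|^2$ over the annulus with radii $|\xi|$ and $2|\xi|$. By Lemma 6.1,

$$\mathbb E|\hat v(\xi)|^2\le\frac C{1+|\xi|}\ \text{ for all }\xi,\qquad\mathbb E|\hat v(\xi)|^2\ge\frac cm\ \text{ for }2m\le|\xi|\le3m.\tag{6.2}$$

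Extend the integration in $x_0$ to the whole plane and apply Plancherel's theorem. For every $F\in L_2$, this gives

$$\mathbb E|\langle v,F\rangle|^2\le C\int\frac{|\hat F(\xi)|^2}{1+|\xi|}\,d\xi .\tag{6.3}$$

Use (6.3) with $F=1_\Omega\varphi_i$. The Parseval relation gives $\sum_i|\widehat{1_\Omega\varphi_i}(\xi)|^2=|\Omega|$, and $\|\varphi_i\|_2\le1$. Splitting the integral at $|\xi|=s$, we get

$$\mathbb E\sum_{I_\eta}|V_i|^2\le C(s+|I_\eta|/s).$$

By (4.3), $|I_\eta|\le Cm^2/\eta$. The choice $s=m\eta^{-1/2}$ proves the first half of (4.6).

*Step 2: oscillating rings.* Put $n_1=m^{1/\rho}$. A ring obeys $\|a\|_2^2\le C/m$ and $\|a\|_{p'}\le Cm^{-1/p'}$, so the right side of (4.4) is at most $Cm^{-1}(n_1/n)^{\rho/p}$. Apply Cauchy–Schwarz to the largest $2\lceil n_1\rceil$ coefficients and then to successive dyadic blocks. Since $\rho>p$, the resulting series converges, and

$$\sum_i|\langle a,\varphi_i\rangle|\le C(n_1/m)^{1/2}=C(m/N)^{1/2}.\tag{6.4}$$

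Now define

$$u_0=1_{\mathbb D(0,1+1/m)}-2\cdot1_{\mathbb D(0,1)}+1_{\mathbb D(0,1-1/m)},\qquad u=\psi_m*u_0,\qquad u^y=u(\cdot-y).$$

For $|y|\le5$, the function $u^y$ is an average of differences of rings, so it too obeys (6.4).

The Fourier transform of $1_{\mathbb D(0,r)}$ is $2\pi r\,\mathsf J_1(r|\xi|)/|\xi|$, and its derivative in $r$ is $2\pi r\,\mathsf J_0(r|\xi|)$. For $r$ near one, the first two derivatives in $r$ are thus $O((1+|\xi|)^{-1/2})$ and $O((1+|\xi|)^{1/2})$. Hence

$$|\hat u|^2\le|\hat u_0|^2\le C\min\{m^{-2}(1+|\xi|)^{-1},\ m^{-4}(1+|\xi|)\}\le Cm^{-3}.\tag{6.5}$$

On $2m\le|\xi|\le3m$, we have $\hat\psi_m\ge1/2$, and the usual asymptotics of $\mathsf J_1$ give

$$\hat u_0(\xi)=\sqrt{8\pi}\,|\xi|^{-3/2}\big(2\cos(|\xi|/m)-2\big)\cos(|\xi|-3\pi/4)+O(m^{-5/2}).$$

It follows that

$$\int_{2m\le|\xi|\le3m}|\hat u|^2\ge c/m.\tag{6.6}$$

The radial profile of $u$ is bounded, has derivative $O(m)$, and is supported in an interval of length $O(1/m)$. Its variation is therefore bounded. Any circle splits into two arcs on which the distance to $y$ is monotone, so $u^y$ has bounded variation along every circle. Lemma 6.1(a) now gives the incoherence estimate

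$$|\langle v,u^y\rangle|\le C/m .\tag{6.7}$$

This inner product vanishes for $|y|>5$.

*Step 3: the test function.* Set

$$z=m^2\int_{|y|\le5}\langle v,u^y\rangle\,u^y\,dy .$$

By Plancherel's theorem, (6.2) and (6.6),

$$\mathbb E\langle v,z\rangle=\frac{m^2}{(2\pi)^2}\int\mathbb E|\hat v|^2\,|\hat u|^2\ge c .$$

From (6.7) and $\|u\|_1\le C/m$ we get $\|z\|_\infty\le C$. From (6.7) and (6.5) we get $\|z\|_2\le Cm^{-1/2}$. Interpolating between these bounds completes (4.5).

*Step 4: the coefficients of $z$.* For $|y|\le5$, put

$$U_i(y)=\langle u^y,\varphi_i\rangle=\langle u_0(\cdot-y),F_i\rangle.$$

By (6.5) and (6.4),

$$\|U_i\|_2^2\le Cm^{-3}\eta_i,\qquad\sum_i\|U_i\|_1\le C(m/N)^{1/2}.\tag{6.8}$$

We have $Z_i=\mathcal KU_i$, where the operator

$$\mathcal KU=m^2\int_{|y|\le5}\langle v,u^y\rangle U(y)\,dy$$

maps functions on $\mathbb D(0,5)$ to random variables.

By (6.7), the norm of $\mathcal K$ from $L_1$ to $L_\infty$ is at most $Cm$. By (6.3), applied to $u*U$, and the bound $|\hat u|^2\le Cm^{-4}(1+|\xi|)$, its norm from $L_2$ to $L_2$ is at most $C$. The Riesz–Thorin theorem bounds its norm from $L_{3/2}$ to $L_3$ by $Cm^{1/3}$. Therefore

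$$\mathbb E|Z_i|^3\le Cm\|U_i\|_{3/2}^3\le Cm\|U_i\|_1\|U_i\|_2^2\le Cm^{-2}\eta_i\|U_i\|_1 .$$

By (6.8), the sum over $I_\eta$ is at most $C\eta\,m^{-3/2}N^{-1/2}$. This is the second half of (4.6). Finally, if $\eta_i=0$, then $U_i=0$ and $Z_i=0$. ∎

## 7 Arbitrary Coefficients

This section proves Theorem 1.4. We return to the original coordinates.

### 7.1 The Upper Bound

Take $f=1_B$ and use the notation (4.1). We build an approximation scale by scale.

- At $j=0$, keep the terms with $|k|\le n^\epsilon$. For $2\le\lambda<\lambda_0$, keep those in $\Lambda_j(\lambda)$. The errors are negligible.
- For $\lambda_0\le\lambda\le\lambda_1$, use the terms of the expansion of $1_{B_{m_*}}$ that lie in $\Lambda_j(m_*)$. By (2.2), (5.2) and Lemma 5.1, the $p$th power of the error is at most $C\lambda^{p-1}m_*^{-2p}$.
- For $\lambda>\lambda_1$, use no terms. The $p$th power of the error is at most $C/\lambda$.

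The quantity $\lambda^{p-1}m_*^{-2p}$ is monotone in $\lambda$. It equals $n^{-(p+1)/(2-\alpha)}$ at $\lambda_0$ and is at most $n^{-1/\alpha}$ at $\lambda_1$. The total error is thus $O(n^{-\rho/p}\log n)$, and we have used $O(n^{1+C\epsilon})$ terms. This proves the upper bound.

### 7.2 A Rank Bound

Large coefficients can amplify the distant parts of the frame elements, so spatial localization alone gives no lower bound. We count ranks instead.

For a wedge $J$ at scale $j$, let $Q=\{|\xi\cdot e|\le\delta\lambda,\ |\xi\cdot e^\perp|\le\delta\lambda^\alpha\}$. The flat tops allow us to fix $\delta\in(0,1/10)$, independent of $J$, so that $\chi_J=1$ on $\lambda e+2Q$. All other windows vanish on that set.

Let $\mathcal T_JF$ be the operator on $L_2(Q)$ with kernel $(2\pi)^{-2}\hat F(\lambda e+\xi-\xi')$. Then $\mathcal T_J\gamma_\mu$ has rank one if $\mu$ belongs to $J$, and is zero otherwise.

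The operator $\mathcal T_JF$ is a compression of multiplication by $e^{-i\lambda e\cdot x}F$. It is unchanged if $F$ is replaced by $F_J$, where $\hat F_J=\chi_J\hat F$. Hence

$$\|\mathcal T_JF\|\le\min(\|F\|_\infty,\|F_J\|_\infty).\tag{7.1}$$

Write $\mathcal S_p$ for the Schatten classes. Integrating the square of the kernel gives

$$c\lambda^{1+\alpha}\int_{\lambda e+Q}|\hat F|^2\le\|\mathcal T_JF\|_{\mathcal S_2}^2\le C\lambda^{1+\alpha}\int_{\lambda e+2Q}|\hat F|^2.\tag{7.2}$$

**Lemma 7.1** *Let $F\in L_1\cap L_2$. Suppose that $W$ wedges at scale $j$ obey $\|\mathcal T_JF\|\le s$ and $\|\mathcal T_JF\|_{\mathcal S_2}^2\ge ds^2$. Then for $1\le p\le2$ and $n\le dW/4$,*

$$\sigma_n(F)_p^p\ge c\,W^{p-1}s^pd\,\lambda^{-1-\alpha}.$$

*Proof.* Writing $\hat G$ as an integral of exponentials expresses $\mathcal T_JG$ as an integral of rank-one operators. Thus $\|\mathcal T_JG\|_{\mathcal S_1}\le C\lambda^{1+\alpha}\|G\|_1$. The sets $\lambda e+2Q$ are disjoint, so (7.2) gives $\sum_J\|\mathcal T_JG\|_{\mathcal S_2}^2\le C\lambda^{1+\alpha}\|G\|_2^2$. The Schatten classes form a complex interpolation scale [14], and therefore

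$$\big\|\big(\|\mathcal T_JG\|_{\mathcal S_p}\big)_J\big\|_{\ell_{p'}}\le C\lambda^{(1+\alpha)/p}\|G\|_p.\tag{7.3}$$

Let $G$ be $F$ minus a combination of $n$ frame elements. At least $W/2$ of our wedges contain at most $d/2$ of these elements. For such a wedge, $\mathcal T_JG$ differs from $\mathcal T_JF$ by an operator of rank at most $d/2$. If $s_k$ are the singular values of $\mathcal T_JF$, the min-max principle gives

$$\|\mathcal T_JG\|_{\mathcal S_p}^p\ge\sum_{k>d/2}s_k^p\ge s^{p-2}\sum_{k>d/2}s_k^2\ge s^pd/2 .$$

Inserting this in (7.3) proves the lemma. ∎

### 7.3 The Lower Bound

If $F$ is a difference of two objects of the model, then $\sigma_{2n}(F)_p\le2\sup_f\sigma_n(f)_p$. We apply Lemma 7.1 to two such differences, with $\lambda$ large.

*A strip.* Choose a smooth $r$ that obeys (1.2) strictly and equals $(50\cos\phi)^{-1}$ near $\phi=0$. The boundary then has a flat piece with normal $e=(1,0)$. Add $\zeta(\phi)/(10\lambda)$ to $r$, where $0\le\zeta\le1$ is a fixed smooth bump supported on that piece.

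The difference $F$ is the indicator of a set of area comparable to $1/\lambda$, inside a rectangle with sides $1/(10\lambda)$ and $1/5$. Hence $|\hat F|\ge c/\lambda$ for $|\xi_1|\le2\lambda$ and $|\xi_2|\le1$. By (7.1) and (7.2), the lemma applies with

$$W=1,\qquad s=1,\qquad d=c\lambda^\alpha.$$

It gives $\sigma_n(F)_p^p\ge c/\lambda$ for $n\le c\lambda^\alpha$.

*A ripple.* Put $m=\lfloor\lambda/40\rfloor$ and $F(x)=m^{-2}v_0(20(x-x_0))$, where $x_0$ is the center of the unit square.

A circle splits into four arcs on which both coordinates $X_1,X_2$ are monotone. So every translate of $g_j(X_1,X_2)$ has bounded variation along every circle, and its gradient in $x$ is $O(\lambda)$. Since $F_J$ is the convolution of $F$ with $\lambda^{1+\alpha}g_j(X_1,X_2)$, Lemma 6.1(a) gives

$$\|F_J\|_\infty\le C\lambda^{1+\alpha}m^{-3}\le C\lambda^{\alpha-2}.$$

The box $\lambda e+Q$ contains a polar rectangle with comparable sides. Lemma 6.1(c) and (7.2) therefore give $\|\mathcal T_JF\|_{\mathcal S_2}^2\ge c\lambda^{2\alpha-3}$ for every wedge at scale $j$. The lemma applies with

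$$W=K_j,\qquad s=C\lambda^{\alpha-2},\qquad d=c\lambda.$$

It gives $\sigma_n(F)_p^p\ge c\lambda^{-p-1}$ for $n\le c\lambda^{2-\alpha}$.

In each case, take the least admissible dyadic $\lambda$. We obtain the lower bounds $cn^{-1/\alpha}$ and $cn^{-(p+1)/(2-\alpha)}$, which completes the proof of Theorem 1.4. ∎

## 8 Discussion

The best scaling for a $C^2$ edge is a compromise between following the edge and representing its ripples. In $L_2$ this compromise costs nothing in the exponent. For $p<2$ it costs a power of $n$ in every tight frame.

The exponents are exact for the tail over all tight frames ($1\le p\le2$), and for best $n$-term approximation in the frames of Theorem 1.4. For the actual error with fixed thresholds, we have proved only that the best exponent lies between $\rho_p$ and $1+p/2$. In $L_1$ this leaves the interval $[1.425\ldots,\,1.5]$. Closing the gap means deciding whether the terms discarded by such a rule can be made to cancel away from the edge.

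We have not determined the factors hidden in $n^\epsilon$, and we have not treated frames that are not tight.
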